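# Can Calibration Save More Than a Square?

Claude

*Autonomous unpublished manuscript*

## Structured Multi-Source Data Calibrate Themselves at Quadratic Cost

**Abstract.** Xiang and Zhou showed that calibrating source signs reduces the number of sources needed for efficient sparse recovery to roughly its square root, assuming sparse PCA is hard. We ask whether another signal class, or a richer gauge group, can make the saving larger. For calibrated estimators based on semidefinite relaxations, we prove that it cannot, apart from a term that depends only on the group and the per-source strength. A relaxation of size $N$ and Gaussian width $w$ has calibrated scale $L_{\rm cal}=w^2/\lambda$, where $\lambda$ is the per-source strength. For every fixed finite gauge group $G$, we turn the relaxation into an algorithm that uses no calibration and succeeds with $\widetilde O(L_{\rm cal}^2)+O(\lambda^{-|G|})$ sources. It runs in quasi-polynomial time, or in polynomial time with $N^\eta$ times as many sources for any fixed $\eta>0$. The first term is necessary under sparse-PCA hardness. The second is unconditionally necessary for cyclic gauges.

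## 1 Introduction

Calibration replaces a covariance problem by a mean problem. Xiang and Zhou [1] measured the benefit for $k$-sparse signals observed through unknown source signs. Up to logarithms, $k/\lambda$ calibrated sources suffice, while efficient uncalibrated recovery is conjectured to need $(k/\lambda)^2$. They leave approximate sparsity and richer transformations open, and note that such transformations can destroy coordinate sparsity.

A concrete case is a three-axis sensor that fits its mount in several orientations. Its signal may be sparse in a redundant dictionary, or of low rank. There are two reasons to expect a larger separation here. First, the known algorithms at the $k^2$ scale inspect individual coordinates, and a general signal class has no distinguished coordinates. Second, a richer gauge can hide the signal's orbit until the third or a higher moment, which suggests a third or higher power.

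Our main message is that neither effect raises the exponent of the signal's complexity. A small semidefinite program that denoises the class well also tells us how to find directions weakly correlated with the signal. Projections of the features onto these directions then act as weak calibration records. Boundedly many directions remain afterwards, and higher moments are needed only there.

Our contributions are:

1. We estimate the covariance of the signal's orbit from $\widetilde O(L_{\rm cal}^2)$ uncalibrated sources, for every semidefinite relaxation and every orbit of bounded rank. The algorithm needs no warm start, prior, incoherence or eigengap.
2. We deduce a quadratic ceiling on the separation for every fixed finite gauge group. For sign gauges, the sparse example of [1] is therefore extremal.
3. We show that neither term of the ceiling can be improved in general.

Semidefinite duality, truncated likelihood ratios, deflation and moment matching are existing tools, credited in Section 4. The new result is the general conversion of a calibrated relaxation into an uncalibrated algorithm.

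## 2 Model, relaxations, and width

### 2.1 A structured multi-source model

Let $\mathcal V\subset\mathbb R^d$ be a nonempty set of unit vectors and $G\subset O(d)$ a known compact group. For an unknown $V\in\mathcal V$, the source aggregates are

$$X_\ell=\sqrt\lambda\,R_\ell\,g_\ell V+Z_\ell,\qquad \ell=1,\dots,L.$$

Here $R_\ell\sim|N(0,1)|$, $g_\ell$ is uniform on $G$, and $Z_\ell\sim N(0,I_d)$, all independent. The strength $0<\lambda\le1$ is known. Taking $G=\{\pm I\}$ and equal-magnitude $k$-sparse signals gives the weak-source experiment of [1].

Write $\Sigma=\mathbb E[(gV)(gV)^\top]$, and let $r\le d$ be a known upper bound on its rank. The rank is one for signs, at most $|G|$ for finite groups, and at most nine for arbitrary rotations of a three-axis recording.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The compression of a matrix $M$ to a subspace $F$ is $M_F$. Constants $c,C>0$ are universal unless their arguments are shown.

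### 2.2 What counts as a calibrated procedure?

**Definition 1 (Relaxation).** Let $N\ge\max(d,3)$. A *relaxation of size $N$* is a set

$$\mathcal K=\{\pi(B):B\in\mathcal L,\ B\succeq0,\ \operatorname{tr}B=1\},$$

where $\pi$ is linear and $\mathcal L\ni I$ is a linear space of symmetric matrices of order at most $N$. We require that $\mathcal K=-\mathcal K$, that $\mathcal K$ lies in the unit ball, and that $\mathcal K\supset G\mathcal V$. Its support function and width are

$$h(y)=\max_{x\in\mathcal K}\langle y,x\rangle,\qquad w=\mathbb E\,h(Z),\quad Z\sim N(0,I_d).$$

Always $\sqrt{2/\pi}\le w\le\sqrt d$.

Every affine image of a compact spectrahedron has the displayed form. Restrict the matrices to the span of their ranges, and apply a congruence sending the maximizer of $\log\det$ to the trace-one multiple of $I$. First-order optimality then forces trace one throughout.

The other requirements cost little. Intersecting with the unit ball adds $d+1$ to the size. For finite $G$, passing to $\operatorname{conv}(\pm G\mathcal K)$ multiplies the size by $2|G|$ and adds at most $\sqrt{2\log(2|G|)}$ to the width.

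With perfect calibration, the learner forms

$$L^{-1/2}\sum_\ell g_\ell^{-1}X_\ell=\gamma V+Z,\qquad \gamma=\sqrt{\lambda/L}\,\sum_\ell R_\ell ,$$

and returns a maximizer $\widehat V_\gamma$ of $\langle\gamma V+Z,x\rangle$ over $\mathcal K$.

The top-$k$ rule of [1] is the case $\mathcal K=\{x:\|x\|_\infty\le k^{-1/2},\ \|x\|_1\le k^{1/2}\}$. There $N=O(d)$ and $w^2\asymp k\log(ed/k)$. The definition also covers $\ell_1$ balls in arbitrary dictionaries, nuclear-norm balls and bounded sum-of-squares relaxations.

### 2.3 Width: how many calibrated sources a relaxation uses

The following elementary identity explains why width is the natural scale.

**Proposition 2 (Area under the error curve).** Let $e(\gamma)=\mathbb E[1-\langle\widehat V_\gamma,V\rangle]$. Then

$$w=\int_0^\infty e(\gamma)\,d\gamma,\qquad e(\gamma)\le w/\gamma .$$

Conversely, if $e(\gamma)\le a/\gamma$ for all $\gamma>0$, then $w\le a\log d+3$.

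Thus $w$ is, up to a logarithm, the best constant in an error bound of the form used in [1]. Since $\gamma^2$ is of order $\lambda L$, we define

$$L_{\rm cal}=w^2/\lambda .$$

## 3 Main results

We first extract a substitute for coordinates from the relaxation. We then use it to calibrate the sources. Pseudocode is in Appendix A and proofs are in Appendix B.

### 3.1 A thin relaxation supplies test tensors

For $T\in(\mathbb R^d)^{\otimes j}\otimes\mathcal L$, let $T[x^{\otimes j}]\in\mathcal L$ be the contraction of its first $j$ indices with $x$.

**Lemma 3 (Test tensors).** Let $m\ge1$ be an integer and $0<\varepsilon<1$. Put

$$\vartheta=c\,\varepsilon^2N^{-3/m}/w^2 .$$

A semidefinite program of size $N^{O(m)}$ computes tensors $T_j\in(\mathbb R^d)^{\otimes j}\otimes\mathcal L$ for $m<j\le2m$, symmetric in their first $j$ indices, with the following property. For every $x\in\mathcal K$ with $|x|^2\ge\varepsilon$, some nonzero $T_j$ satisfies

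$$\|T_j[x^{\otimes j}]\|^2\ge(2\vartheta)^j\|T_j\|^2 .$$

Each index of a test tensor therefore captures, on geometric average, about a $1/w^2$ fraction of the signal's energy. A support coordinate does the same for a $k$-sparse signal, where the fraction is $1/k$.

### 3.2 The sources calibrate themselves

Contracting two copies of a test tensor through independent sample covariances leads to a direction with signal variance about $\vartheta$. For sign gauges, one such direction is enough.

Richer gauges pose a further problem. The direction may see only a tiny component of $\Sigma$. That component can be too small to estimate and still dominate every test tensor.

We remove such components without decoding them. If $F$ is the span of the directions found so far, we work with a regularized Schur complement

$$P=\Sigma-\Sigma W\Sigma,\qquad W\approx(\rho I+\Sigma_F)^{-1}.$$

It has an unbiased estimator whose additional noise is controlled by $P$ itself. The test tensors therefore still work on $P$. Each new direction increases a log-determinant by a constant, so few rounds are needed.

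**Theorem 4 (Self-calibration at quadratic cost).** Let $\mathcal K$ be a relaxation of size $N$, let $1\le m\le\log N$ be an integer, and let $0<\varepsilon,\delta<1/2$. Suppose

$$L\ \ge\ \Big(\frac{Cr\log N}{\varepsilon\delta}\Big)^{20}N^{6/m}\,L_{\rm cal}^2 .$$

For every $V\in\mathcal V$, Algorithm 1 uses no calibration and returns $\widehat\Sigma$ with

$$\|\widehat\Sigma-\Sigma\|_{\rm op}\le2\varepsilon$$

with probability at least $1-\delta$. It performs at most $L\cdot N^{O(m)}$ arithmetic operations, eigendecompositions and semidefinite programs, each of size $N^{O(m)}$.

The last step of the algorithm is the linearization of [1], with feature-derived weights $q_\ell=\langle X_\ell,v\rangle$ in place of metadata. Xiang and Zhou observe that such self-alignment must pay the price of sparse PCA. Theorem 4 bounds that price for every relaxation.

### 3.3 A ceiling on the separation

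**Corollary 5 (Calibration saves at most a square).** Let $|G|=q<\infty$, and let $m,\varepsilon,\delta$ be as above. If

$$L\ \ge\ C(q,\varepsilon,\delta)\Big[(\log N)^{20}N^{6/m}L_{\rm cal}^2+\lambda^{-q}\Big],$$

then an uncalibrated algorithm with the same order of running time returns $\widehat V$ satisfying $\min_{g\in G}|\widehat V-gV|\le\varepsilon$ with probability at least $1-\delta$.

Taking $m=\lfloor\log N\rfloor$ makes $N^{6/m}$ a constant. Taking $m$ fixed gives polynomial time. In particular, under polynomial scaling $N\le w^{O(1)}$, polynomial-time recovery needs only

$$O\big(L_{\rm cal}^{2+\eta}+\lambda^{-q}\big)$$

sources, for every fixed $\eta>0$.

For signs, the term $\lambda^{-2}$ is absorbed by $L_{\rm cal}^2$. For larger groups, the cost of higher moments is added to the cost of the signal class and does not multiply it.

Read in the other direction, the corollary is a lower bound for calibrated learning. Suppose that polynomial-time recovery under sign gauges needs $L_*$ sources. Then every polynomial-size relaxation of that class has $L_{\rm cal}\ge L_*^{1/2}d^{-o(1)}$.

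### 3.4 Neither term can be improved

For the sparse class with sign gauges, $L_{\rm cal}\asymp k\log(ed/k)/\lambda$. Under the sparse-PCA conjecture used in [1], efficient uncalibrated recovery needs $k^2/\lambda^2$ sources in the standard hard regime, up to logarithms. Under that conjecture, the exponent two is attained.

The second term needs no computational assumption.

**Proposition 6 (Cyclic gauges).** Let $q\ge2$, let $G$ rotate the plane by multiples of $2\pi/q$, and let $\mathcal V$ be the unit circle. The unit disk is a relaxation with $L_{\rm cal}=\pi/(2\lambda)$. For $\lambda\le1/2$, any uncalibrated estimator that has orbit error below $1/q$ with probability at least $3/4$, for every $V$, needs $L\ge\lambda^{-q}/22$.

## 4 Related work

The $k^2$ scale for sparse PCA comes from thresholding algorithms [3, 4] and planted-clique reductions [5]. Chandrasekaran and Jordan [2] developed the tradeoff between the size and width of a relaxation for mean estimation.

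The closest work on the uncalibrated side is by Wang, Lou and Pananjady [6]. They prove local convergence for union-of-subspace models and give initializations for path and tree sparsity. Generative PCA [7] also assumes an informative initialization. Theorem 4 is a global guarantee for every semidefinite relaxation and every bounded rank.

The role of moment order in orbit recovery is established in [8]. Reducing dimension before matching moments is standard for Gaussian mixtures [9]. The last step of Corollary 5 and the argument for Proposition 6 follow those approaches.

Lemma 3 uses conic duality for lifts [10], a normalization like that of [11], and the truncated likelihood ratio of pseudo-calibration [13]. The principle that small semidefinite programs expose low-degree structure goes back to [12, 14], and exponential size lower bounds have recently been proved [15, 16]. In particular, [16] approximates noise-smoothed positive semidefinite functions on the cube by low-degree squares. We claim no credit for this principle. Lemma 7 is the Gaussian form we need, and we prove it for completeness.

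Schur-complement deflation appears in [17]. The log-determinant potential is familiar from linear bandits [18].

## 5 Conclusion

The square in the separation of Xiang and Zhou is the largest exponent that semidefinite calibrated estimation can produce under sign gauges. A fixed finite gauge group adds only a statistical cost that is independent of the dimension and the signal class. It remains open whether the same ceiling holds against every polynomial-time calibrated procedure.

## A Deferred algorithm

Take $\vartheta$ from Lemma 3. For a sufficiently large universal $C_1$, set

$$\Upsilon=\frac{C_1r\log N}{\varepsilon\delta},\qquad \kappa=\frac{\vartheta}{4\sqrt{1+\log d}},\qquad \rho=\frac{\kappa}{16r},\qquad \sigma=\frac{\rho}{\Upsilon^6},$$

$$t=\lceil3r\log(1+1/\rho)\rceil+1,\qquad b=\lceil9/(\lambda\sigma)^2\rceil .$$

Then $t\le\Upsilon$ and $w^2\le1/\rho\le\Upsilon^2N^{3/m}w^2$.

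A *batch* is the matrix $Y=(\lambda b)^{-1}\sum_\ell(X_\ell X_\ell^\top-I)$ formed from $b$ previously unused sources. For $d\times d$ matrices $M_1,\dots,M_j$, define

$$\mathcal T_j(M_1,\dots,M_j)=\big\langle T_j,(M_1\otimes\dots\otimes M_j\otimes\mathrm{Id})T_j\big\rangle .$$

This form is multilinear and symmetric in its arguments.

**Algorithm 1 (Test–Deflate–Linearize).** Compute the test tensors and set $F=\{0\}$. Repeat steps 1–4 at most $t$ times.

1. From one batch $Y$, form $W=(\rho I+Y_F)^{-1}$, extended by zero on $F^\perp$.
2. Form $2m-1$ matrices $\widetilde Y_i=Y_i-Y_i'WY_i''$, each from three batches. For $m<j\le2m$ and $1\le p\le j$, define $\widehat Q_{j,p}$ by
$$\langle\widehat Q_{j,p},M\rangle=\mathcal T_j(M,\widetilde Y_1,\dots,\widetilde Y_{p-1},I,\dots,I).$$
3. Take one batch $Y$. For each $j,p$ and each $s\le d$, let $H$ be the span of the $s$ eigenvectors of $\widehat Q_{j,p}+\widehat Q_{j,p}^\top$ with largest absolute eigenvalues. Record the top $\min(r,s)$ unit eigenvectors of $Y_H$ as candidates.
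4. Take one batch $Y$ and put $\widehat\Phi(H)=\log\det(I+Y_H/\rho)$. If some candidate $u$ has $\widehat\Phi(F+\mathbb Ru)-\widehat\Phi(F)\ge1/2$, add one such $u$ to $F$. Otherwise leave the loop.

Write the last $W$ as $\sum_iv_iv_i^\top$ with nonzero orthogonal $v_i\in F$. Using one more batch $Y$, let $\widehat y_i$ be the Euclidean projection of $Yv_i$ onto $\mathcal K$. Return $\widehat\Sigma=\sum_i\widehat y_i\widehat y_i^\top$.

If a matrix to be inverted or passed to $\log\det$ is not positive definite, return zero.

The algorithm uses at most $6mt+1\le\Upsilon^2$ batches, hence at most $\Upsilon^{20}N^{6/m}L_{\rm cal}^2$ sources.

## B Proofs

### B.1 Proof of Proposition 2

The function $\psi(\gamma)=\mathbb E\,h(\gamma V+Z)$ is convex, with $\psi(0)=w$ and $\psi'=1-e$. Hence $e$ is nonincreasing, and it is nonnegative because $\mathcal K$ lies in the unit ball. Also

$$\gamma\le\psi(\gamma)\le\sqrt{\gamma^2+d}\le\gamma+d/(2\gamma).$$

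It follows that $\int_\gamma^\infty e=\psi(\gamma)-\gamma$. This gives the identity, and monotonicity gives $\gamma e(\gamma)\le w$. For the converse, the integrals over $[0,1]$, $[1,d]$ and $[d,\infty)$ are at most $2$, $a\log d$ and $1/2$. ∎

### B.2 An approximate positivity lemma

Let $(B_\alpha)_{|\alpha|\le2m}$ be symmetric matrices indexed by $\alpha\in\mathbb N^d$. Let $T_j$ be the tensor with entries $B_{e_{i_1}+\dots+e_{i_j}}$. Write $M_-$ for the negative part of a symmetric matrix and $\mathrm{He}_\alpha$ for the monic Hermite polynomials.

**Lemma 7.** Suppose the block matrix $(B_{\alpha+\beta})_{|\alpha|,|\beta|\le m}$ is positive semidefinite. Put $\Lambda(y)=\sum_{|\alpha|\le2m}B_\alpha\mathrm{He}_\alpha(y)/\alpha!$. Then, for a universal $C_0\ge1$,

$$\mathbb E\|\Lambda(Z)_-\|^2\le C_0\sum_{j=m+1}^{2m}\|T_j\|^2 .$$

*Proof.* Define $H_\nu$ by $e^{\langle y,x\rangle-\tau|x|^2/2}=\sum_\nu x^\nu H_\nu(y,\tau)/\nu!$. Put

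$$f_\alpha(y,\tau)=\sum_{|\nu|\le2m-|\alpha|}B_{\alpha+\nu}\frac{H_\nu(y,\tau)}{\nu!},\qquad \mathcal M(y,\tau)=\Big(\frac{f_{\alpha+\beta}(y,\tau)}{\sqrt{\alpha!\,\beta!}}\Big)_{|\alpha|,|\beta|\le2m},$$

with $f_\alpha=0$ for $|\alpha|>2m$. Then $\partial_if_\alpha=f_{\alpha+e_i}$ and $(\partial_\tau+\frac12\Delta)f_\alpha=0$.

On block vectors, let $(S_i\xi)_\alpha=\sqrt{\alpha_i+1}\,\xi_{\alpha+e_i}$ for $|\alpha|<2m$, and zero for $|\alpha|=2m$. Then

$$\partial_i\mathcal M=S_i\mathcal M,\qquad \sum_i|S_i\xi|^2=\sum_\alpha|\alpha|\,|\xi_\alpha|^2\le2m|\xi|^2 .$$

Along a standard Brownian motion $y_\tau$, the process $\mathcal M_\tau=\mathcal M(y_\tau,\tau)$ therefore satisfies $d\mathcal M_\tau=\sum_iS_i\mathcal M_\tau\,dy_{\tau,i}$. Each $S_i\mathcal M_\tau$ is symmetric.

Let $\phi$ be smooth and zero on $[0,\infty)$, with $0\le\phi''\le2$. In an eigenbasis of $M$, the second derivative of $\operatorname{tr}\phi(M)$ in a symmetric direction $D$ is

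$$\sum_{a,a'}\frac{\phi'(\mu_a)-\phi'(\mu_{a'})}{\mu_a-\mu_{a'}}D_{aa'}^2 ,$$

where the $\mu_a$ are the eigenvalues and the quotient means $\phi''$ at coincident ones. Each quotient lies in $[0,2]$ and vanishes when both eigenvalues are nonnegative. The sum is thus at most $4\|D\Pi_-\|^2$, where $\Pi_-$ projects onto the negative eigenspace.

Hence the Itô drift of $\operatorname{tr}\phi(\mathcal M_\tau)$ is at most

$$2\sum_i\|S_i\mathcal M_\tau\Pi_-\|^2\le4m\|(\mathcal M_\tau)_-\|^2 .$$

The entries of $\mathcal M_\tau$ are polynomials in $y_\tau$, so the stochastic integral has mean zero. Let $\phi$ increase to $\min(x,0)^2$ and apply Grönwall's inequality. This gives

$$\mathbb E\|(\mathcal M_1)_-\|^2\le e^{4m}\|(\mathcal M_0)_-\|^2 .$$

The quantity $\|M_-\|$ is the distance from $M$ to the positive semidefinite cone. The corner $|\alpha|,|\beta|\le m$ of $\mathcal M_0$ is positive semidefinite, and every nonzero block outside it has $m<|\alpha|+|\beta|\le2m$. The blocks with $|\alpha|=p$ and $|\beta|=j-p$ have total squared norm $\|T_j\|^2/(p!(j-p)!)$. Therefore

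$$\|(\mathcal M_0)_-\|^2\le\sum_{j=m+1}^{2m}\frac{2^j}{j!}\|T_j\|^2 .$$

Finally, $\Lambda(y_1)$ is a principal block of $\mathcal M_1$, and $e^{4m}2^j/j!\le(2e^4)^j/j!\le e^{2e^4}=:C_0$. ∎

### B.3 Proof of Lemma 3

Put $\gamma=(w+3)/\varepsilon\le5w/\varepsilon$. Over families $B_\alpha\in\mathcal L$, $|\alpha|\le2m$, minimize

$$\mathcal E=\sum_{j=m+1}^{2m}\gamma^{2j}\|T_j\|^2$$

subject to

$$(B_{\alpha+\beta})_{|\alpha|,|\beta|\le m}\succeq0,\qquad \operatorname{tr}B_0=1,\qquad \sum_i\pi(B_{e_i})_i\ge\varepsilon,\qquad \|T_j\|\le1\ \ (j\le2m).$$

If $x=\pi(B)\in\mathcal K$ and $|x|^2\ge\varepsilon$, then $B_\alpha=x^\alpha B$ is feasible. The feasible set is therefore nonempty, convex and compact.

**The minimum exceeds $c_0N^{-3}$, where $c_0=1/(4C_0)$.** Suppose a feasible family has $\mathcal E\le c_0N^{-3}$. Apply Lemma 7 to $(\gamma^{|\alpha|}B_\alpha)$. The resulting $\Lambda(y)\in\mathcal L$ satisfies

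$$\mathbb E\|\Lambda(Z)_-\|^2\le\frac1{4N^3},\qquad \mathbb E\operatorname{tr}\Lambda(Z)=1,\qquad \mathbb E\langle Z,\pi\Lambda(Z)\rangle\ge\gamma\varepsilon=w+3 .$$

Fix $y$. The functional $B\mapsto h(y)\operatorname{tr}B-\langle y,\pi B\rangle$ is nonnegative on the positive semidefinite elements of $\mathcal L$. Since $I\in\mathcal L$, conic duality represents it on $\mathcal L$ as $\langle A_y,B\rangle$ with $A_y\succeq0$. Evaluation at $I$ gives $\operatorname{tr}A_y\le2N|y|$. Thus

$$h(y)\operatorname{tr}\Lambda(y)-\langle y,\pi\Lambda(y)\rangle\ge-2N|y|\,\|\Lambda(y)_-\| .$$

Taking expectations and using $d\le N$, we obtain

$$\mathbb E[h(Z)\operatorname{tr}\Lambda(Z)]\ge w+2. \tag{1}$$

Define a functional on polynomials by $\ell(x^\alpha)=\gamma^{|\alpha|}\operatorname{tr}B_\alpha$, and put

$$\mu_j=(\ell\otimes\ell)(\langle x,x'\rangle^j)=\gamma^{2j}\|\operatorname{tr}T_j\|^2 ,$$

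where the trace is taken entrywise. The moment matrix of $\ell$ in degree $m$ is positive semidefinite, and so is its tensor square. Hence $(\mu_{i+j})_{i,j\le m}\succeq0$.

It follows that the sequence $\mu_{2i}$ is convex and that $\mu_{2i+1}^2\le\mu_{2i}\mu_{2i+2}$. Since $\mu_0=1$ and $\mu_{2m}\le N\mathcal E\le1$, every $\mu_j$ is at most one. Hermite orthogonality now gives $\mathbb E(\operatorname{tr}\Lambda(Z))^2=\sum_j\mu_j/j!\le e$.

The function $h$ is 1-Lipschitz, so $\operatorname{Var}h(Z)\le1$. The left side of (1) is therefore at most $w+\sqrt e$, a contradiction.

**The minimizer detects every $x$.** Let $(T_j)$ be a minimizer, with value $\mathcal E$. Take $x=\pi(B)\in\mathcal K$ with $|x|^2\ge\varepsilon$. Put $a_j=\|T_j[x^{\otimes j}]\|/\|T_j\|$, with $a_j=0$ if $T_j=0$. First-order optimality and $\|B\|\le1$ give

$$\mathcal E\le\sum_{j>m}\gamma^{2j}\langle T_j,x^{\otimes j}\otimes B\rangle\le\sum_{j>m}\gamma^{2j}a_j\|T_j\|\le\sqrt{\mathcal E}\Big(\sum_{j>m}\gamma^{2j}a_j^2\Big)^{1/2}.$$

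So some $j>m$ has

$$a_j^2\ge\frac{c_0}{mN^3\gamma^{2j}}\ge\Big(\frac{c_0N^{-3/m}}{2\gamma^2}\Big)^j .$$

The lemma follows with $c=c_0/100$. ∎

### B.4 Batch estimates

**Lemma 8.** The error $E=Y-\Sigma$ of a batch is centered and satisfies the following.

(a) $\mathbb E\langle Q,E\rangle^2\le\sigma^2\|Q\|^2$ for every matrix $Q$.

(b) For a fixed subspace $H$ of dimension $s\le b$, we have $\|E_H\|_{\rm op}\le\rho\sqrt s/\Upsilon^4$ with probability at least $1-2e^{-\Upsilon}$.

(c) $\mathbb E\,h(Ev)\le C\sigma w|v|$ for every vector $v$.

*Proof.* Write $U=gV$.

(a) We may take $Q$ symmetric. Then $X^\top QX=\lambda R^2U^\top QU+2\sqrt\lambda R\,U^\top QZ+Z^\top QZ$. These terms are uncorrelated, with variances at most $3\|Q\|^2$, $4\|Q\|^2$ and $2\|Q\|^2$.

(b) We use [19, Theorem 4.6.1]. For $b$ independent centered isotropic vectors in $\mathbb R^s$ with sub-Gaussian norm $O(1)$, the empirical second moment is within $C\max(\eta,\eta^2)$ of $I$ in operator norm with probability at least $1-2e^{-u}$, where $\eta=(\sqrt s+\sqrt u)/\sqrt b$.

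Project the sources onto $H$, multiply them by independent signs, and whiten. Their second moment lies between $I$ and $2I$. Taking $u=\Upsilon$ gives $\|E_H\|_{\rm op}\le C\Upsilon\sigma\sqrt s$, which suffices.

(c) Let $|v|=1$. Write $X=X'+Z^\perp$, where $Z^\perp$ is the part of $Z$ orthogonal to $v$. Put $q=\langle X',v\rangle$. Then

$$\lambda Ev=\frac1b\sum_\ell(q_\ell X_\ell'-\mathbb E\,qX')+\frac1b\sum_\ell q_\ell Z_\ell^\perp .$$

The first term has expected Euclidean norm at most $C/\sqrt b$, because $\mathbb E|X'|^4\le C$. Given the $q_\ell$, the second is distributed as $b^{-1}(\sum_\ell q_\ell^2)^{1/2}Z^\perp$. Now use $\mathbb Eq^2\le2$ and Jensen's inequality $\mathbb E\,h(Z^\perp)\le w$. ∎

### B.5 The residual covariance

Fix a round and condition on all data through step 1. Assume that the bound in Lemma 8(b) holds for $F$ in that step. Then $W=(\Sigma_F+D)^{-1}$ on $F$, where $\frac\rho2I\preceq D\preceq2\rho I$. Put

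$$P=\Sigma-\Sigma W\Sigma,\qquad J=I+P/\rho,\qquad \Phi(H)=\log\det(I+\Sigma_H/\rho).$$

We will use twice the implication

$$v^\top\Sigma v\le1\quad\Longrightarrow\quad\Sigma v\in\mathcal K. \tag{2}$$

It holds because $\Sigma v=\mathbb E[\langle gV,v\rangle gV]$, $\mathbb E|\langle gV,v\rangle|\le1$, and $\mathcal K$ is compact, convex and symmetric.

**Lemma 9.** We have $0\preceq P\preceq\Sigma$, and the following hold.

(a) Some $x\in\mathcal K$ satisfies $xx^\top\preceq P$ and $|x|^2=\|P\|_{\rm op}$.

(b) If $|u|=1$ and $u^\top Pu\ge8\rho$, then $\Phi(F+\mathbb Ru)\ge\Phi(F)+\log2$.

(c) $\widetilde Y_i=P+J^{1/2}\Xi_iJ^{1/2}$, where the $\Xi_i$ are independent and centered, and $\mathbb E\langle Q,\Xi_i\rangle^2\le2\sigma^2\|Q\|^2$ for all $Q$.

*Proof.* Completing the square gives

$$u^\top Pu=\min_{f\in F}\big[(u-f)^\top\Sigma(u-f)+f^\top Df\big], \tag{3}$$

with minimizer $f=W\Sigma u$. Hence $0\preceq P\preceq\Sigma$ and

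$$|W\Sigma u|^2\le(2/\rho)\,u^\top Pu. \tag{4}$$

(a) If $P=0$, take $x=0$. Otherwise let $u$ be a top unit eigenvector, with eigenvalue $a$, and set $x=\sqrt a\,u$. Then $x=\Sigma v$ for $v=(u-W\Sigma u)/\sqrt a$. By (3), $v^\top\Sigma v\le1$. Now apply (2).

(b) Split $u=u_F+u_\perp$. Taking $f=u_F$ in (3) gives $u_F^\top Pu_F\le2\rho$. The triangle inequality for the seminorm $|P^{1/2}\cdot|$ then gives $u_\perp^\top Pu_\perp\ge2\rho$. The same bound holds for $e=u_\perp/|u_\perp|$. By the Schur determinant formula and $D\preceq2\rho I$, the gain equals

$$\log\Big(1+\frac1\rho\min_{f\in F}\big[(e-f)^\top\Sigma(e-f)+\rho|f|^2\big]\Big)\ge\log\Big(1+\frac{e^\top Pe}{2\rho}\Big)\ge\log2 .$$

(c) With independent batch errors $E,E',E''$,

$$\widetilde Y-P=E-E'W\Sigma-\Sigma WE''-E'WE'' .$$

The four terms are centered and uncorrelated. Apply Lemma 8(a) to each, and twice to the last. This gives

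$$\mathbb E\langle Q,\widetilde Y-P\rangle^2\le\sigma^2\big(\|Q\|^2+\|Q\Sigma W\|^2+\|W\Sigma Q\|^2+\sigma^2\|W\|^2\|Q\|^2\big).$$

Here $\sigma^2\|W\|^2\le4t\sigma^2/\rho^2\le1$. Applying (4) to the rows and columns of $Q$ bounds the right side by $2\sigma^2\|J^{1/2}QJ^{1/2}\|^2$, as required. ∎

### B.6 A large residual yields progress

**Lemma 10.** In the setting of B.5, suppose $\|P\|_{\rm op}\ge\varepsilon$. With conditional probability at least $1-5\Upsilon^{-11}-2e^{-\Upsilon}$, some candidate satisfies $u^\top Pu\ge8\rho$.

*Proof.* **Choosing the contraction.** Take $x$ from Lemma 9(a), and then $j$ from Lemma 3. Let $\tau_i\ge0$ be the value of $\mathcal T_j$ with $i$ arguments equal to $P$ and the others equal to $I$. Since $P^{\otimes j}\succeq(xx^\top)^{\otimes j}$,

$$\tau_j\ge(2\vartheta)^j\tau_0>0 .$$

Choose $p\in\{0,\dots,j\}$ maximizing $\tau_p/\vartheta^p$. Then $p\ge1$, and $\tau_i\le\tau_p\vartheta^{i-p}$ for every $i$.

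Consequently, the value of $\mathcal T_j$ with $i$ arguments $P$, $\nu$ arguments $J$ and the others $I$ is

$$\sum_{a=0}^\nu\binom\nu a\rho^{-a}\tau_{i+a}\le\tau_p\vartheta^{i-p}(1+\vartheta/\rho)^\nu\le\tau_p\,\vartheta^{i+\nu-p}(2/\rho)^\nu. \tag{5}$$

**Controlling its noise.** Write $\widehat Q=\widehat Q_{j,p}$. Substitute Lemma 9(c) and expand according to which of the $p-1$ random arguments carry noise. Distinct terms are uncorrelated.

Consider a term with $\nu$ noisy arguments. Let $T'$ be $T_j$ with $J^{1/2}$ applied to those $\nu$ indices and $P^{1/2}$ applied to the other $p-1-\nu$ random indices. Let $\mathcal R$ be the partial trace of $T'T'^\top$ that keeps only the first index and the noisy ones. The term is the contraction of $\mathcal R$ with the corresponding matrices $\Xi_i$.

By independence, its expected squared norm is at most $(2\sigma^2)^\nu\|\mathcal R\|^2$. Because $\mathcal R$ is positive semidefinite, (5) gives

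$$\|\mathcal R\|\le\operatorname{tr}\mathcal R=\|T'\|^2\le(\tau_p/\vartheta)(2/\rho)^\nu .$$

Put $\zeta=(1+8\sigma^2/\rho^2)^{2m}-1\le\Upsilon^{-11}$. Separating $\nu=0$ from the other terms, we obtain

$$\|\mathbb E\widehat Q\|\le\tau_p/\vartheta,\qquad \mathbb E\|\widehat Q-\mathbb E\widehat Q\|^2\le\zeta(\tau_p/\vartheta)^2 .$$

Repeat the calculation with $P^{1/2}$ also applied to the first index, which is now traced out. This gives

$$\mathbb E\langle\widehat Q,P\rangle=\tau_p,\qquad \operatorname{Var}\langle\widehat Q,P\rangle\le\zeta\tau_p^2 .$$

By Chebyshev's inequality, with probability at least $1-5\zeta$ we have both $\langle\widehat Q,P\rangle\ge\tau_p/2$ and $\|\widehat Q\|\le2\tau_p/\vartheta$. The symmetric part of $\widehat Q$, scaled to Frobenius norm one, is then a matrix $Q$ with $\langle Q,P\rangle\ge\vartheta/4$.

**From a matrix to a subspace.** Order the eigenvalues of $Q$ so that $|a_1|\ge\dots\ge|a_d|$, and set $a_{d+1}=0$. Let $H_s$ be the span of the first $s$ eigenvectors, and put $\kappa'=\max_s\operatorname{tr}P_{H_s}/\sqrt s$. Summation by parts and Cauchy–Schwarz give

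$$\frac\vartheta4\le\sum_s(|a_s|-|a_{s+1}|)\operatorname{tr}P_{H_s}\le\kappa'\sum_s|a_s|(\sqrt s-\sqrt{s-1})\le\kappa'\sqrt{1+\log d}.$$

Thus some $H=H_s$ has $\operatorname{tr}P_H\ge\kappa\sqrt s$. Since $\operatorname{tr}P\le1$, we have $s\le\kappa^{-2}\le b$.

**From a subspace to a vector.** By Lemma 8(b), the batch in step 3 has $\|E_H\|_{\rm op}\le\rho\sqrt s$, except with probability $2e^{-\Upsilon}$. Let $H'$ be the orthogonal complement in $H$ of the recorded eigenvectors.

Since $\Sigma$ has rank at most $r$, Weyl's inequality gives $\|\Sigma_{H'}\|_{\rm op}\le2\rho\sqrt s$. Hence

$$\operatorname{tr}P_{H'}\le\operatorname{tr}\Sigma_{H'}\le2r\rho\sqrt s\le\kappa\sqrt s/2 .$$

One of the at most $r$ recorded vectors therefore has $u^\top Pu\ge\kappa/(2r)=8\rho$. ∎

### B.7 Proof of Theorem 4

We apply Lemma 8(b) to $F$ in step 1, and to $F$ and every $F+\mathbb Ru$ in step 4. Each subspace is fixed before its batch is drawn. Over all rounds there are at most $\Upsilon^4N$ applications. We also apply Lemma 10 in each round with $\|P\|_{\rm op}\ge\varepsilon$. For large $C_1$, all these conclusions hold with probability at least $1-2\delta/3$. Work on that event.

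**The loop stops with a small residual.** Every subspace $H$ in step 4 has dimension at most $t\le\Upsilon$, so $\|E_H\|_{\rm op}\le\rho\Upsilon^{-3}$. Therefore

$$|\widehat\Phi(H)-\Phi(H)|\le2t\Upsilon^{-3}\le1/20 .$$

Each accepted direction raises $\Phi$ by more than $1/3$. Since $0\le\Phi\le r\log(1+1/\rho)$, the algorithm leaves the loop within $t$ rounds.

In the final round, $\|P\|_{\rm op}<\varepsilon$. Otherwise Lemmas 10 and 9(b) would supply a candidate with empirical gain at least $\log2-1/10>1/2$.

**Linearization recovers the rest.** In that round,

$$|v_i|^2\le2/\rho,\qquad v_i^\top\Sigma v_i\le v_i^\top(\Sigma_F+D)v_i=1 .$$

By (2), $y_i=\Sigma v_i$ lies in $\mathcal K$. Moreover, $\sum_iy_iy_i^\top=\Sigma-P\preceq I$. Optimality of the projection gives

$$|\widehat y_i-y_i|^2\le\langle Ev_i,\widehat y_i-y_i\rangle\le2h(Ev_i).$$

By Lemma 8(c) and $w^2\rho\le1$,

$$\mathbb E\sum_i|\widehat y_i-y_i|^2\le Ct\sigma w/\sqrt\rho\le C\Upsilon^{-5}.$$

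Markov's inequality bounds the sum by $\varepsilon^2/9$, except with probability $\delta/3$. In that case

$$\|\widehat\Sigma-(\Sigma-P)\|_{\rm op}\le2\varepsilon/3+\varepsilon^2/9\le\varepsilon .$$

Adding $\|P\|_{\rm op}<\varepsilon$ proves the error bound. The sources were counted in Appendix A, and every tensor and program has size $N^{O(m)}$. ∎

### B.8 Proof of Corollary 5

Apply Theorem 4 with $r=\min(q,d)$, accuracy $\varepsilon'=\varepsilon^2/(16q)$ and failure probability $\delta/2$. Let $H$ be the top-$r$ eigenspace of $\widehat\Sigma$. Weyl's inequality gives $\|\Sigma_{H^\perp}\|_{\rm op}\le4\varepsilon'$. Since $\Sigma\succeq VV^\top/q$, we get $\operatorname{dist}(V,H)\le\varepsilon/2$.

The space $H^*=\sum_ggH$ is $G$-invariant and has dimension at most $q^2$. Its orthogonal projection $\Pi$ commutes with $G$. Fresh sources projected onto $H^*$ therefore follow the original model with signal $V'=\Pi V$, and $|V'-V|\le\varepsilon/2$.

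Put $M_j(v)=q^{-1}\sum_g(gv)^{\otimes j}$. For $j\le q$, the order-$j$ Hermite tensor of a projected source has mean $\lambda^{j/2}(\mathbb ER^j)M_j(V')$ and variance at most $C(q)$. Thus $C(q,\eta,\delta)\lambda^{-q}$ sources estimate all these moments within $\eta/4$, with probability at least $1-\delta/2$.

Moments of order at most $q$ determine a multiset of $q$ points. Indeed, Newton's identities determine all its one-dimensional projections. By compactness, there is $\eta=\eta(q,\varepsilon)>0$ such that two such multisets in the unit ball of $\mathbb R^{q^2}$ can be matched within $\varepsilon/2$ whenever their moments agree within $\eta$.

Search an $\eta/(4q)$-net of the unit ball of $H^*$ for the point $\widehat V$ with smallest maximum moment error. Each $M_j$ is $q$-Lipschitz on that ball, so the moments of $\widehat V$ are within $3\eta/4$ of those of $V'$. Hence $|\widehat V-gV'|\le\varepsilon/2$ for some $g$, and the claim follows. ∎

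### B.9 Proof of Proposition 6

Let $V'$ be the rotation of $V$ by $\pi/q$. The two orbits are at distance $2\sin(\pi/2q)\ge2/q$. Averaging over $G$ removes the angular frequencies $1,\dots,q-1$, so $M_j(V)=M_j(V')$ for $j<q$.

Let $f$ and $f'$ be the two densities of one source relative to $N(0,I_2)$. Hermite expansion and $(\mathbb ER^j)^2\le j!$ give

$$\mathbb E(f-f')^2(Z)=\sum_{j\ge q}\frac{\lambda^j(\mathbb ER^j)^2}{j!}\|M_j(V)-M_j(V')\|^2\le8\lambda^q .$$

Since $\mathbb E\,gV'=0$, Jensen's inequality gives $f'\ge e^{-\lambda/2}$. The $\chi^2$ divergence, and hence the KL divergence, is therefore at most $11\lambda^q$ per source.

The assumed estimator forces total variation at least $1/2$ between the two $L$-source experiments. Pinsker's inequality then gives $11L\lambda^q\ge1/2$. ∎

## C Limitations

The ceiling is measured against the width of a semidefinite relaxation. It does not cover arbitrary calibrated algorithms, or a relaxation that reaches one coarse accuracy well before its width scale. The polynomial-time version loses $N^\eta$, which matters when $L_{\rm cal}$ is subpolynomial in $N$.

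Theorem 4 depends polynomially on the orbit rank, and the constant in Corollary 5 is not explicit in $|G|$. We have not optimized the logarithmic powers. Running times assume exact arithmetic and exact solution of convex programs. The upper bounds and Proposition 6 are unconditional, while optimality of the exponent two relies on sparse-PCA hardness.
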